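\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\allowdisplaybreaks
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cK}{\mathcal K}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Alternating-Sum Proof of the Copy-Rate Theorem\\ for Partial Stabilizer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
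A learner holds $k$ copies of a pure stabilizer state of $n$ qudits of prime dimension $p$. It must name $m$ stabilizers, with their eigenvalues, that complete a given set of $n-m$ commuting Pauli observables. Hayashi and Lu proved that for $m=\beta n+o(n)$ with $\beta>0$ the threshold for $k/n$ is one, and that exact success below the threshold is exponentially small in $n^2$.

We give a short, self-contained proof of their full theorem, including its exponent and its verification statement. The converse rests on the vanishing of one alternating sum over Lagrangian subspaces. This identity shows that, when $k+m<n$, each additional qudit multiplies an upper bound on the success probability by at most $3p^{-m}$. The argument uses no coordinates and is the same for every prime.

The proof also removes an additive term from the uniform-average bound, and it locates the exact-learning threshold at $n+O(1)$ copies for every $m\ge2$.
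\end{abstract}

\section{Introduction}
\label{sec:introduction}

A partial description of a quantum state can be far cheaper to learn than a complete one. Shadow tomography and classical shadows are well-known instances \cite{Aaronson,HKP}. Hayashi and Lu \cite{HL} found a natural partial description of a stabilizer state for which there is no saving at first order. The purpose of this paper is to give an elementary proof of their result.

The stabilizer directions of the unknown state form a Lagrangian subspace $L\subseteq\F_p^{2n}$. An isotropic subspace $W$ of dimension $n-m$, representing a commuting Pauli measurement, is public. From $k$ copies, the learner must find a subspace $K\subseteq L$ such that $W\oplus K$ is Lagrangian, and the eigenvalues of the state on $K$. The answer is scored either by its correctness or by its chance of passing a test on a fresh copy.

The main theorem of Ref.~\cite{HL}, restated as Theorem~\ref{thm:main}, concerns $m=\beta n+o(n)$ with $0<\beta\le1$. Both scores vanish when $k/n\to\alpha<1$, and the exact score obeys a bound with an explicit quadratic exponent $J(\alpha,\beta)$. Both scores approach one when $k-n\to+\infty$.

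The proof in Ref.~\cite{HL} passes to an auxiliary frame-assisted task and introduces quadratic-phase coordinates, separately for odd $p$ and for $p=2$. It then solves a mixed-state discrimination problem, counts rank-constrained completions of symmetric matrices, and optimizes over four rank parameters. Verification needs a further list argument. We know of no other proof of the converse for general $\beta$. The case $m=n$ of complete identification is better understood. For qubits, Bell sampling uses $O(n)$ copies \cite{Montanaro}, Chang, Caro, Larocca, and West determine the copy complexity at small error up to an additive constant \cite{CCLW}, and Hayashi and Lu compute the limiting success probability at $k=n+O(1)$ \cite{HLcurve}. These results do not bound the success of a learner who reports less than the whole state.

Our converse has three steps. First, after averaging over eigenvalues, each outcome probability of a $k$-copy measurement is a linear combination of indicators $\ind{U\subseteq L}$ with $\dim U\le k$. Second, if $k+m<n$, this forces the probability $f(L)$ of reporting a subspace of $L$ to satisfy
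\begin{equation}
 \sum_L(-p)^{\dim(L\cap W)}f(L)=0.
 \label{eq:intro}
\end{equation}
Success on typical inputs must therefore be cancelled by success on the rare inputs that meet $W$. Third, revealing a nonzero vector of $L\cap W$ leaves the same problem on $n-1$ qudits. The resulting recursion gives the exponent $J$, and it also gives the verification converse.

Several ingredients are borrowed. The first step is a form of the polynomial method \cite{BBCMW}. The idea of testing an algorithm on inputs with atypically large symmetry comes from the lower bound of Koiran, Nesme, and Portier for Simon's problem \cite{KNP}. A related comparison, between quadratic phase states and their restrictions to hyperplanes, gives a testing lower bound in Ref.~\cite{AAGW}. The geometric fact behind Eq.~\eqref{eq:intro}, Lemma~\ref{lem:alternating}, is classical: it expresses that dual polar spaces are near polygons \cite{Cameron,BCN,Vanhove}. Our direct part follows the plan of Ref.~\cite{HL}, shortened by an inequality from Ref.~\cite{HJSWW} and by a cruder count. The contribution here is Eq.~\eqref{eq:intro} for the learning problem and the recursion drawn from it. Everything beyond the textbook facts in Subsection~\ref{subsec:states} is proved below.

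Section~\ref{sec:tasks} defines the tasks and states the theorem. Section~\ref{sec:converse} proves the exact converse, and Section~\ref{sec:verification} treats verification. Section~\ref{sec:direct} proves achievability and assembles the theorem.

\section{Operational tasks and main theorem}
\label{sec:tasks}

This section fixes notation and recalls the model of Ref.~\cite{HL}. The prime $p$ is fixed throughout.

\subsection{Lagrangian subspaces and stabilizer states}
\label{subsec:states}

Let $V$ be a $2n$-dimensional space over $\F_p$ with a symplectic form $\langle\cdot,\cdot\rangle$. A subspace $U$ is \emph{isotropic} if $U\subseteq U^\perp$, and \emph{Lagrangian} if in addition $\dim U=n$, so that $U=U^\perp$. The letter $L$ always denotes a Lagrangian subspace, and $\E_L$ is the uniform average over these subspaces. We use two standard facts.
\begin{itemize}
\item[(S1)] If $U$ is isotropic, then $U^\perp/U$ is symplectic of dimension $2(n-\dim U)$, and $L\mapsto L/U$ is a bijection from the Lagrangians containing $U$ to those of $U^\perp/U$. In particular, an isotropic subspace of dimension $n-1$ lies in exactly $p+1$ Lagrangians.
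\item[(S2)] The symplectic group is transitive on nonzero vectors. Hence a fixed nonzero vector lies in a uniform $L$ with probability $(p^n-1)/(p^{2n}-1)<p^{-n}$.
\end{itemize}

For $V=\F_p^{2n}$, choose Pauli operators $P_z$ with $P_0=I$ and $P_zP_{z'}=c(z,z')P_{z+z'}$. An \emph{eigenvalue assignment} on an isotropic subspace $U$ is a unit-modulus function satisfying
\begin{equation}
 \eta(z)\eta(z')=c(z,z')\,\eta(z+z')\qquad(z,z'\in U).
 \label{eq:assignment}
\end{equation}
There are $|U|$ assignments, obtained from any one of them by multiplying it by the characters of $U$. They label the joint eigenprojectors
\begin{equation}
 \Pi_{U,\eta}:=\frac1{|U|}\sum_{z\in U}\eta(z)^{-1}P_z,
 \qquad \sum_\eta\Pi_{U,\eta}=I.
 \label{eq:projector}
\end{equation}
The pure stabilizer states are the operators $\rho_x=\Pi_{L,\chi}$, labeled without repetition by the pairs $x=(L,\chi)$. A uniform state is thus obtained by drawing $L$ uniformly and then $\chi$ uniformly. The expectation $\Tr[P_z\rho_x]$ equals $\chi(z)$ for $z\in L$ and is zero otherwise. Consequently,
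\begin{equation}
 \Tr[\Pi_{U,\eta}\rho_x]\le\frac{|U\cap L|}{|U|},
 \label{eq:overlap}
\end{equation}
and the left side equals one when $U\subseteq L$ and $\eta=\chi|_U$.

\subsection{Exact learning and verification}
\label{subsec:criteria}

Let $W$ be isotropic of dimension $n-m$. Its set of \emph{complements} is
\[
 \cK(W):=\{K:\ K\cap W=\{0\}\text{ and }W\oplus K\text{ is Lagrangian}\}.
\]
Equivalently, $K$ is an $m$-dimensional isotropic subspace of $W^\perp$ that meets $W$ trivially. A \emph{report} consists of $K\in\cK(W)$ and an assignment $\eta$ on $K$. It is \emph{valid} for $x=(L,\chi)$ if $K\subseteq L$ and $\eta=\chi|_K$. A learner is any POVM $\mathsf M=\{M_{K,\eta}\}$ on $k$ copies whose outcomes are reports.

In the verification game, the verifier applies the projective measurement $\{\Pi_{W,\nu}\}$ to a fresh copy and, on outcome $\nu$, tests the projector $\Pi_{W,\nu}\Pi_{K,\eta}$. The two factors commute, so summing over $\nu$ gives the acceptance probability $\Tr[\Pi_{K,\eta}\rho_x]$. The exact and verification scores on input $x$ are therefore
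\[
 s_{\mathsf M}(x):=\sum_{(K,\eta)\text{ valid for }x}\Tr[M_{K,\eta}\rho_x^{\otimes k}],
 \qquad
 v_{\mathsf M}(x):=\sum_{(K,\eta)}\Tr[M_{K,\eta}\rho_x^{\otimes k}]\Tr[\Pi_{K,\eta}\rho_x].
\]
With $\E_x$ the uniform average over pure stabilizer states, the four optima are
\begin{align*}
 P_{\rm wc}(W,k)&:=\sup_{\mathsf M}\min_x s_{\mathsf M}(x),&
 P_{\rm av}(W,k)&:=\sup_{\mathsf M}\E_x\, s_{\mathsf M}(x),\\
 S_{\rm wc}(W,k)&:=\sup_{\mathsf M}\min_x v_{\mathsf M}(x),&
 S_{\rm av}(W,k)&:=\sup_{\mathsf M}\E_x\, v_{\mathsf M}(x).
\end{align*}
Since a valid report is always accepted, they satisfy
\begin{equation}
 P_{\rm wc}\le P_{\rm av}\le S_{\rm av}\le1,\qquad
 P_{\rm wc}\le S_{\rm wc}\le S_{\rm av}.
 \label{eq:order}
\end{equation}

\subsection{Main theorem and copy rates}

For $0<\beta\le1$ and $0\le\alpha<1$, put
\begin{equation}
 J(\alpha,\beta):=
 \begin{cases}
 \beta(1-\alpha-\beta/2),&0\le\alpha\le1-\beta,\\
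 (1-\alpha)^2/2,&1-\beta\le\alpha<1.
 \end{cases}
 \label{eq:J}
\end{equation}
For $0<\epsilon<1$, let $R_{\rm wc}(p,\beta,\epsilon)$ be the infimum of the numbers $\alpha$ that admit sequences with $m_n/n\to\beta$, $k_n/n\to\alpha$, and $\liminf_nP_{\rm wc}(W_n,k_n)\ge\epsilon$. Here $W_n\subseteq\F_p^{2n}$ is isotropic of dimension $n-m_n$. All our bounds depend on $W_n$ only through its dimension, so it is immaterial whether $W_n$ is prescribed or chosen. Define $R_{\rm av}$ from $P_{\rm av}$ in the same way.

\begin{theorem}[Copy-rate theorem of Hayashi and Lu]
\label{thm:main}
Let $0<\beta\le1$, let $0\le m_n\le n$ be integers with $m_n/n\to\beta$, and let $k_n\ge0$ be integers. Each bound and limit below is uniform over the isotropic subspaces $W_n\subseteq\F_p^{2n}$ of dimension $n-m_n$.

\medskip\noindent\textbf{(1) Exact-learning converse.}
If $k_n/n\to\alpha<1$, there is a sequence $e_n=o(n^2)$, independent of $W_n$, such that for all large $n$,
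\begin{equation}
 P_{\rm wc}(W_n,k_n)\le P_{\rm av}(W_n,k_n)\le p^{-J(\alpha,\beta)n^2+e_n}\longrightarrow0.
 \label{eq:main-exact}
\end{equation}

\noindent\textbf{(2) Verification converse.}
If $k_n/n\to\alpha<1$, then $S_{\rm wc}(W_n,k_n)$ and $S_{\rm av}(W_n,k_n)$ tend to zero.

\medskip\noindent\textbf{(3) Direct part.}
If $k_n-n\to+\infty$, then each of the four optima tends to one.

\medskip\noindent\textbf{(4) Copy rates.}
For all $0<\epsilon<1$, one has $R_{\rm wc}(p,\beta,\epsilon)=R_{\rm av}(p,\beta,\epsilon)=1$.
\end{theorem}

In Ref.~\cite{HL}, the bound on $P_{\rm av}$ has an additional term $C_pp^{-m_n}$, which accounts for the inputs with $L\cap W_n\ne\{0\}$. Equation~\eqref{eq:main-exact} omits this term and so implies the original statement.

\section{Converse}
\label{sec:converse}

We first replace the POVM by a family of low-degree functions of $L$. We then prove one inequality that lowers $n$ and one that lowers $m$, and combine them by induction. The number $k\ge0$ is fixed in this section.

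\subsection{Measurements as low-degree rules}

\begin{definition}[Degree and rules]
\label{def:rule}
A function of $L$ has \emph{degree at most $j$} if it is a complex linear combination of the indicators $\ind{U\subseteq L}$ of subspaces $U$ with $\dim U\le j$. A \emph{rule} for an isotropic subspace $W\subseteq V$ is a family $(q_K)_{K\in\cK(W)}$ of nonnegative functions of degree at most $k$ such that $\sum_Kq_K(L)\le1$ for every $L$. For $1\le m\le n$, put
\begin{equation}
 Q(n,m):=\sup\ \E_L\sum_Kq_K(L)\ind{K\subseteq L}\le1.
 \label{eq:Q}
\end{equation}
The supremum is over all symplectic spaces $V$ of dimension $2n$, all isotropic $W\subseteq V$ of dimension $n-m$, and all rules for $W$.
\end{definition}

\begin{lemma}[Degree of a $k$-copy measurement]
\label{lem:degree}
For every learner $\mathsf M$, the functions
\begin{equation}
 q_K(L):=\E_\chi\sum_\eta\Tr[M_{K,\eta}\,\rho_{(L,\chi)}^{\otimes k}]
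 \label{eq:qK}
\end{equation}
form a rule, where $\chi$ is a uniform assignment on $L$. In particular, $P_{\rm av}(W,k)\le Q(n,m)$.
\end{lemma}

\begin{proof}
The functions are nonnegative and sum to one. For $\mathbf z=(z_1,\ldots,z_k)\in V^k$, define a phase $\theta(\mathbf z)$ by $P_{z_1}\cdots P_{z_k}=\theta(\mathbf z)P_{z_1+\cdots+z_k}$. If all the $z_i$ lie in $L$, Eq.~\eqref{eq:assignment} gives $\chi(z_1)\cdots\chi(z_k)=\theta(\mathbf z)\chi(z_1+\cdots+z_k)$. Character orthogonality gives $\E_\chi\,\chi(z)^{-1}=\ind{z=0}$ for $z\in L$. Expanding each copy by Eq.~\eqref{eq:projector}, we obtain
\[
 \E_\chi\,\rho_{(L,\chi)}^{\otimes k}
 =p^{-nk}\sum_{\substack{\mathbf z\in V^k\\ z_1+\cdots+z_k=0}}
 \ind{\spn(z_1,\ldots,z_k)\subseteq L}\,
 \theta(\mathbf z)^{-1}P_{z_1}\otimes\cdots\otimes P_{z_k}.
\]
Only the indicators depend on $L$, so $q_K$ has degree at most $k$. The last assertion holds because a valid report has $K\subseteq L$.
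\end{proof}

\subsection{An alternating sum and the removal of one qudit}

\begin{lemma}[Alternating sum]
\label{lem:alternating}
If $\Lambda$ is Lagrangian and $g$ has degree at most $n-1$, then
\[
 \sum_L(-p)^{\dim(L\cap\Lambda)}g(L)=0.
\]
\end{lemma}

\begin{proof}
By linearity, take $g(L)=\ind{U\subseteq L}$ with $\dim U\le n-1$. We may assume that $U$ is isotropic, since otherwise $g=0$. We may also assume that $\dim U=n-1$. Indeed, the sum of $\ind{U'\subseteq L}$ over the $(n-1)$-dimensional isotropic subspaces $U'\supseteq U$ counts the hyperplanes of $L$ that contain $U$, and this count is a fixed positive multiple of $\ind{U\subseteq L}$.

Put $t:=\dim(\Lambda\cap U)$. The space $\Lambda\cap U^\perp=(\Lambda+U)^\perp$ has dimension $2n-(2n-1-t)=t+1$. It therefore equals $(\Lambda\cap U)\oplus\spn(z)$ for some $z\in U^\perp\setminus U$. Each of the $p+1$ Lagrangians $L\supseteq U$ lies in $U^\perp$, so
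\[
 \Lambda\cap U\subseteq\Lambda\cap L\subseteq(\Lambda\cap U)\oplus\spn(z).
\]
Exactly one of them, namely $U\oplus\spn(z)$, contains $z$. It meets $\Lambda$ in dimension $t+1$, and the other $p$ meet $\Lambda$ in dimension $t$. The sum is $(-p)^{t+1}+p(-p)^t=0$.
\end{proof}

The next proposition is the central step of the converse.

\begin{proposition}[Removing one qudit]
\label{prop:qudit}
If $m\ge1$ and $k+m<n$, then
\[
 Q(n,m)\le3p^{-m}\,Q(n-1,m).
\]
\end{proposition}

\begin{proof}
Fix a rule for $W$, and write
\[
 f(L):=\sum_Kq_K(L)\ind{K\subseteq L}\ge0,\qquad t(L):=\dim(L\cap W).
\]

\noindent\textbf{Step 1: Cancellation.}
For each $K\in\cK(W)$, the function $q_K(L)\ind{K\subseteq L}$ has degree at most $k+m\le n-1$, because $\ind{U\subseteq L}\ind{K\subseteq L}=\ind{U+K\subseteq L}$. Apply Lemma~\ref{lem:alternating} to it with $\Lambda=W\oplus K$. Whenever $K\subseteq L$, the intersection $L\cap\Lambda=(L\cap W)\oplus K$ has dimension $t(L)+m$. Dividing by $(-p)^m$ and summing over $K$ gives
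\begin{equation}
 \E_L\bigl[(-p)^{t(L)}f(L)\bigr]=0.
 \label{eq:cancel}
\end{equation}

\noindent\textbf{Step 2: Conditioning on a vector of $W$.}
We claim that every nonzero $w\in W$ satisfies
\begin{equation}
 \E_L[f(L)\mid w\in L]\le Q(n-1,m).
 \label{eq:conditional}
\end{equation}
Put $\ell:=\spn(w)$. Given $w\in L$, the quotient $L/\ell$ is a uniform Lagrangian of $\ell^\perp/\ell$ by (S1). The isotropic subspace $W/\ell$ has dimension $(n-1)-m$, and each $K\in\cK(W)$ gives a complement $(K+\ell)/\ell$ of it. For $K'\in\cK(W/\ell)$, define
\[
 q'_{K'}(L/\ell):=\sum_{K:\,(K+\ell)/\ell=K'}q_K(L).
\]
On the Lagrangians containing $\ell$, the indicator $\ind{U\subseteq L}$ vanishes if $U\not\subseteq\ell^\perp$, and otherwise equals $\ind{(U+\ell)/\ell\subseteq L/\ell}$. Thus degrees do not increase, and $q'$ is a rule for $W/\ell$. Since $K\subseteq L$ implies $(K+\ell)/\ell\subseteq L/\ell$, Eq.~\eqref{eq:conditional} follows.

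\medskip\noindent\textbf{Step 3: Combination.}
We now have
\begin{align*}
 \E_Lf(L)
 &\stackrel{(a)}{=}\E_L\bigl[(1-(-p)^{t(L)})f(L)\bigr]
 \stackrel{(b)}{\le}3\,\E_L\bigl[(p^{t(L)}-1)f(L)\bigr]\\
 &\stackrel{(c)}{=}3\sum_{w\in W\setminus\{0\}}\Pr\{w\in L\}\,\E_L[f(L)\mid w\in L]
 \stackrel{(d)}{\le}3\,p^{n-m}p^{-n}\,Q(n-1,m).
\end{align*}
Step (a) uses Eq.~\eqref{eq:cancel}. In (b), both weights vanish at $t=0$, and $1+p^t\le3(p^t-1)$ for $t\ge1$. Step (c) holds because $L\cap W$ has $p^{t(L)}-1$ nonzero vectors, and (d) combines (S2) with Eq.~\eqref{eq:conditional}.
\end{proof}

\subsection{Reducing the target dimension}

Proposition~\ref{prop:qudit} requires $m<n-k$. To reach this range, we enlarge $W$ at random, which cuts the reported complement down to a random subspace. For $1\le r\le m$, let $\phi_r(K,L)$ be the fraction of the $r$-dimensional subspaces of $K$ that lie in $L$. With the same supremum as in Eq.~\eqref{eq:Q}, put
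\[
 Q_r(n,m):=\sup\ \E_L\sum_Kq_K(L)\phi_r(K,L).
\]
In particular, $Q_r(n,r)=Q(n,r)$.

\begin{lemma}[Passing to a smaller target]
\label{lem:target}
For $1\le r\le m\le n$,
\[
 Q(n,m)\le Q_r(n,m)\le2\,Q(n,r).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\phi_r(K,L)=1$ when $K\subseteq L$. For the second, it suffices to prove
\begin{equation}
 (1-p^{-m})\,Q_r(n,m)\le Q_r(n,m-1)\qquad(m>r),
 \label{eq:one-target-step}
\end{equation}
since $\prod_{j=r+1}^m(1-p^{-j})\ge1-\sum_{j\ge2}2^{-j}=1/2$.

Fix a rule for $W$. For $K\in\cK(W)$, the linear map $W^\perp\to K^*$ given by $u\mapsto\langle u,\cdot\rangle|_K$ has kernel $W^\perp\cap K^\perp=W\oplus K$. As $\dim W^\perp=n+m$, this map is onto. If $u\in W^\perp$ lies outside $W\oplus K$, then $K\cap u^\perp$ is a hyperplane of $K$, and the sum $W\oplus\spn(u)\oplus(K\cap u^\perp)$ is direct and Lagrangian. For each fixed $u\in W^\perp\setminus W$, the functions
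\[
 q^{u}_{K'}:=\sum_{K:\ u\notin W\oplus K,\ K\cap u^\perp=K'}q_K
\]
therefore form a rule for $W\oplus\spn(u)$. Hence
\begin{equation}
 \E_L\sum_{K:\,u\notin W\oplus K}q_K(L)\,\phi_r(K\cap u^\perp,L)\le Q_r(n,m-1).
 \label{eq:fixed-u}
\end{equation}
This also holds for $u\in W$, when the sum is empty.

Average Eq.~\eqref{eq:fixed-u} over uniform $u\in W^\perp$. For each $K$, the functional $\langle u,\cdot\rangle|_K$ is uniform in $K^*$. It is nonzero with probability $1-p^{-m}$, and its kernel is then a uniform hyperplane of $K$. A uniform $r$-dimensional subspace of a uniform hyperplane is a uniform $r$-dimensional subspace of $K$. The left side thus averages to $(1-p^{-m})\,\E_L\sum_Kq_K(L)\phi_r(K,L)$, which proves Eq.~\eqref{eq:one-target-step}.
\end{proof}

\subsection{Finite exact bound}

\begin{theorem}[Finite converse for exact learning]
\label{thm:exact}
Let $1\le m\le n$ and $d:=n-k\ge1$. Then
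\begin{equation}
 P_{\rm av}(W,k)\le Q(n,m)\le6^{d-1}p^{-E(d,m)},
 \qquad E(d,m):=\sum_{i=1}^{d-1}\min\{m,i\}.
 \label{eq:finite-exact}
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:degree}. We prove the second by induction on $d$, for all $m$ at once. For $d=1$ it says that $Q(n,m)\le1$. For $d\ge2$, put $r:=\min\{m,d-1\}$, so that $k+r<n$. Lemma~\ref{lem:target}, Proposition~\ref{prop:qudit}, and the induction hypothesis give, in turn,
\[
 Q(n,m)\le2\,Q(n,r)\le6p^{-r}Q(n-1,r)\le6^{d-1}p^{-r-E(d-1,r)}.
\]
Finally, $r+E(d-1,r)=E(d,m)$, because $\min\{r,i\}=\min\{m,i\}$ for $i\le d-1$.
\end{proof}

\section{Verification bound from two random stabilizer directions}
\label{sec:verification}

An invalid report can still pass the verifier's test. By Eq.~\eqref{eq:overlap}, however, it passes often only if a large fraction of $K$ lies in $L$. A random plane in $K$ then has a good chance of lying in $L$, and the results of Section~\ref{sec:converse} already bound that chance.

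\begin{theorem}[Finite converse for verification]
\label{thm:verification}
Let $2\le m\le n$ and $d:=n-k\ge2$. Then
\begin{equation}
 S_{\rm av}(W,k)^2\le2\,(3/p^2)^{d-2}+(p+1)p^{-m}.
 \label{eq:finite-verification}
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:target}, followed by $d-2$ applications of Proposition~\ref{prop:qudit}, gives
\begin{equation}
 Q(n,m)\le Q_2(n,m)\le2\,Q(n,2)\le2\,(3/p^2)^{d-2}.
 \label{eq:Q2}
\end{equation}
Put $Z(K,L):=|K\cap L|/|K|$. Two independent uniform vectors of $K$ both lie in $L$ with probability $Z(K,L)^2$. They are linearly dependent with probability at most $(p+1)p^{-m}$, and otherwise they span a uniform plane of $K$. Therefore
\begin{equation}
 Z(K,L)^2\le\phi_2(K,L)+(p+1)p^{-m}.
 \label{eq:Z}
\end{equation}
For a learner $\mathsf M$ and its rule from Eq.~\eqref{eq:qK},
\[
 \bigl(\E_x\,v_{\mathsf M}(x)\bigr)^2
 \stackrel{(a)}{\le}\Bigl(\E_L\sum_Kq_K(L)Z(K,L)\Bigr)^2
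 \stackrel{(b)}{\le}\E_L\sum_Kq_K(L)Z(K,L)^2.
\]
Step (a) is Eq.~\eqref{eq:overlap}, and (b) is Cauchy--Schwarz with $\sum_Kq_K=1$. By Eq.~\eqref{eq:Z}, the right side is at most $Q_2(n,m)+(p+1)p^{-m}$. Equation~\eqref{eq:Q2} completes the proof.
\end{proof}

\section{Direct bound and proof of the main theorem}
\label{sec:direct}

As in Ref.~\cite{HL}, the learner identifies the whole state with the pretty good measurement and then selects a report. Neither the optimality of this measurement nor an exact count of Lagrangians is needed.

\subsection{Complete identification and postprocessing}

\begin{theorem}[Finite direct bound]
\label{thm:direct}
If $k\ge n+3$, then every isotropic $W\subseteq\F_p^{2n}$ satisfies
\[
 P_{\rm wc}(W,k)\ge1-\frac1{p^{\,k-n-2}-1}.
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: The measurement.}
Write $\rho_x=\ket{\psi_x}\bra{\psi_x}$. Let $\Psi$ be the matrix whose columns are the vectors $\ket{\psi_x}^{\otimes k}$, and let $G:=\Psi^\dagger\Psi$. In the polar decomposition $\Psi=T\sqrt G$, the partial isometry $T$ satisfies $T^\dagger\Psi=\sqrt G$. The effects $T\ket x\bra xT^\dagger$ sum to $TT^\dagger\le I$, and we add the remainder to any one of them. On input $x$, the outcome is $x$ with probability at least $(\sqrt G)_{xx}^2$.

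Following Ref.~\cite{HJSWW}, we use $2\sqrt G\ge3G-G^2$. This holds because
\[
 2\sqrt\lambda-3\lambda+\lambda^2=\sqrt\lambda\,(\sqrt\lambda-1)^2(\sqrt\lambda+2)\ge0\qquad(\lambda\ge0).
\]
Since $G_{xx}=1$ and $|G_{xy}|^2=\Tr[\rho_x\rho_y]^k$, we obtain
\begin{equation}
 (\sqrt G)_{xx}^2\ge2(\sqrt G)_{xx}-1\ge2-(G^2)_{xx}=1-\sum_{y\ne x}\Tr[\rho_x\rho_y]^k.
 \label{eq:pgm}
\end{equation}

\noindent\textbf{Step 2: The overlap sum.}
Fix $x=(L,\chi)$, and say that a Lagrangian $L'$ is at distance $j$ if $\dim(L\cap L')=n-j$. The other states with Lagrangian $L$ are orthogonal to $\rho_x$. For $L'$ at distance $j\ge1$, the numbers $\Tr[\rho_x\rho_{(L',\chi')}]$ sum to one over $\chi'$ by Eq.~\eqref{eq:projector}, and each is at most $p^{-j}$ by Eq.~\eqref{eq:overlap}. Their $k$th powers thus sum to at most $p^{-(k-1)j}$.

At most $p^{(n+1)j}$ Lagrangians are at distance $j$. To see this, let $L'$ be at distance $j\ge1$ and choose $z\in L\setminus L'$. Then $H:=L'\cap z^\perp$ is a hyperplane of $L'$ containing $L\cap L'$. The Lagrangian $L'':=H\oplus\spn(z)$ meets $L$ in $(L\cap L')\oplus\spn(z)$, so it is at distance $j-1$. Given $L''$, there are at most $p^n$ choices of its hyperplane $H$, and then $p$ choices of $L'$ by (S1). The count follows by induction on $j$. Therefore
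\begin{equation}
 \sum_{y\ne x}\Tr[\rho_x\rho_y]^k\le\sum_{j\ge1}p^{(n+1)j-(k-1)j}=\frac1{p^{\,k-n-2}-1}.
 \label{eq:energy}
\end{equation}

\noindent\textbf{Step 3: The report.}
Every state $(L,\chi)$ has a valid report. Indeed, $L\cap W^\perp=(L+W)^\perp$ has dimension $m+\dim(L\cap W)$, so any linear complement $K$ of $L\cap W$ in this space belongs to $\cK(W)$ and lies in $L$. Fix one valid report for each state, and output the one attached to the measurement outcome. This learner succeeds whenever the state is identified correctly, so Eqs.~\eqref{eq:pgm} and~\eqref{eq:energy} give the bound on every input.
\end{proof}

\subsection{Proof of the copy-rate theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three finite bounds involve only $n$, $m$, $k$, and $p$, which gives the uniformity in $W_n$. In parts (1) and (2), both $m_n$ and $d_n:=n-k_n$ tend to infinity, so the finite converses apply for all large $n$.

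\medskip\noindent\textbf{Part (1): Exact-learning converse.}
With $\mu:=\min\{m,d\}$, the sum in Eq.~\eqref{eq:finite-exact} equals $E(d,m)=\mu d-\mu(\mu+1)/2$. Setting $b:=\min\{\beta,1-\alpha\}$, we find
\[
 \frac{E(d_n,m_n)}{n^2}\longrightarrow b(1-\alpha)-\frac{b^2}2=J(\alpha,\beta)>0.
\]
Theorem~\ref{thm:exact} and Eq.~\eqref{eq:order} now give Eq.~\eqref{eq:main-exact} with
\[
 e_n:=J(\alpha,\beta)n^2-E(d_n,m_n)+n\log_p6=o(n^2).
\]

\noindent\textbf{Part (2): Verification converse.}
Since $3/p^2\le3/4$, both terms on the right of Eq.~\eqref{eq:finite-verification} tend to zero. Thus $S_{\rm av}\to0$, and $S_{\rm wc}\to0$ by Eq.~\eqref{eq:order}.

\medskip\noindent\textbf{Part (3): Direct part.}
Theorem~\ref{thm:direct} gives $P_{\rm wc}\to1$. By Eq.~\eqref{eq:order}, the other three optima lie between $P_{\rm wc}$ and one.

\medskip\noindent\textbf{Part (4): Copy rates.}
By part (1), no $\alpha<1$ is admissible in the definition of either rate. Part (3), applied to $m_n=\lceil\beta n\rceil$ and $k_n=n+\lceil\sqrt n\,\rceil$, shows that $\alpha=1$ is admissible for both.
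\end{proof}

\section{Conclusions and outlook}

Both converses follow from the recursion $Q(n,m)\le3p^{-m}Q(n-1,m)$. It also explains the two branches of the exponent. When the copy deficit $n-k$ grows from $i$ to $i+1$, the bound is multiplied by $p^{-\min\{m,i\}}$, up to a constant factor. In the limit,
\[
 J(\alpha,\beta)=\int_0^{1-\alpha}\min\{\beta,u\}\,du.
\]

The finite bounds do not require $m$ to be linear in $n$. For every $2\le m\le n$ and $k\le n-2$, Lemma~\ref{lem:degree} and Eq.~\eqref{eq:Q2} give
\[
 P_{\rm av}(W,k)\le2\,(3/p^2)^{n-k-2}.
\]
Together with Theorem~\ref{thm:direct}, this places the exact-learning threshold at $n+O(1)$ copies, including for the sublinear targets with $m\ge2$ that Ref.~\cite{HL} leaves open. By Theorem~\ref{thm:verification}, the same holds for verification whenever $m\to\infty$.

We have not treated $m=1$ or optimized the constants. The argument also does not give the success probability inside the window $k=n+O(1)$, which Ref.~\cite{HLcurve} determines for complete identification of qubit states.

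\end{document}
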